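# The Resolution Limit of Learning Linear Dynamics from Noisy Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exactly observed experiment determines a linear system on its visible subspace, which for a typical system is the whole state space. We determine how much of this survives observation noise. For stable systems with well-conditioned modes and $r$ generic excitation channels, the answer depends only on the spectrum. At noise level $\sigma$, the number of learnable directions is the size of the largest set of eigenvalues whose Carleson interpolation constant is at least $\sigma^r$. This holds system by system, up to a polynomial factor in $\sigma$. No adaptive experiment or choice of actuators does better, and a fixed impulse experiment attains the limit. We also determine the optimal error of each eigenvalue. For an $n$-dimensional Gaussian system with spectral radius $g<1$ and a fixed number of channels, the signal-to-noise ratio needed for full recovery is $(e/g^2)^{(1+o(1))n/r}$.

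## 1 Introduction

A model fitted to a trajectory supports conclusions only about the part of the dynamics that the experiment determines. Ulusarslan, Kilbertus and Schneider [1] identify this part for exactly observed linear systems. An informative experiment determines $A$ on the *visible subspace*, the Krylov space generated by the initial state and the input matrix, and nowhere else.

Their simulations show that recovery deteriorates under noise, and they propose algebraic margins as warning signs. This leaves open how many directions, and which modes, can be learned at a given noise level. The margins cannot decide this. A Gaussian random system has a full visible subspace and an inverse-polynomial eigenvector margin. Yet we show that polynomially many runs with a fixed number of inputs reveal only $O(\log n)$ of its $n$ directions.

Earlier work gives hard examples and one-sided bounds (Section 5). We give matching bounds for individual systems. Our contributions are (i) a formula for the learnable dimension in terms of the spectrum and the number of channels, (ii) a formula for the optimal error of each eigenvalue, (iii) a one-channel version that needs no diagonalizability, and (iv) exact constants for Gaussian systems. All proofs are in Appendix A.

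## 2 Problem Statement

**Problem Setting.** We consider
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=x_t+\sigma w_t,$$
with real $A$ and $B$, states in $\mathbb R^n$, inputs in $\mathbb R^m$, independent $w_t\sim\mathcal N(0,I_n)$, and $0<\sigma\le1$. This includes linear ODEs sampled under zero-order hold. The *channels* are the $r=m+1$ columns of $S=[x_0\ B]$, and $m=0$ is allowed.

A *procedure* fixes any finite horizon and chooses each $u_t$ as a possibly randomized function of $y_0,\dots,y_t$, subject to $\sum_t\|u_t\|^2\le1$. It then returns an output.

**Conditioning.** Fix an integer $M\ge\max\{10,n,r,\log(1/\sigma)\}$. We write $a\lesssim b$ if $a\le M^Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. Matrix norms are operator norms unless marked otherwise.

**Assumption 2.1 (Stability).** $R:=\sum_{t\ge0}\|A^t\|\le M/6$ and $\|S\|\le M$.

**Assumption 2.2 (Well-conditioned modes).** The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ are at least $1/M$ apart. The matrix $W=[v_1\cdots v_n]$ of unit eigenvectors satisfies $\|W^{-1}\|\le M$.

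The second assumption is typical near every matrix. Let $\|A_0\|\le1$, let $G$ have independent $\mathcal N(0,1/n)$ entries, and let $n^{-a}\le\gamma<1$. By [18], $A_0+\gamma G$ satisfies it with probability $1-o(1)$ for some $M=n^{O_a(1)}$.

The channels are *generic* if $S=S_0+\gamma Z$, where $S_0$ is arbitrary, $\gamma\ge1/M$, and $Z$ has independent standard Gaussian entries. A statement holds *for generic channels* if the event that $\|S\|\le M$ and the statement fails has probability at most $1/M$.

**Objective.** We measure what can be claimed about the given system by a procedure that rarely makes false claims about any system. Fix an accuracy $\varepsilon\in[1/M,1/(6R)]$.

**Definition 2.3 (Learnable dimension).** A procedure returning a subspace $\hat V$ and a matrix $\hat A$ is *sound* if, on every system with $\|A\|\le2M$,
$$\Pr\big(\|(\hat A-A)|_{\hat V}\|\le\varepsilon\big)\ge0.9 .$$
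The *learnable dimension* $k^\star(\sigma)$ is the largest $k$ for which some sound procedure returns $\dim\hat V\ge k$ with probability at least $0.9$ on the given system.

**Definition 2.4 (Mode error).** A procedure returning a closed disc is *sound* if the disc contains an eigenvalue with probability at least $0.9$, on every system with $\|A\|\le 2M$ and an eigenbasis of condition number at most $M^2$. The *mode error* $e_i^\star(\sigma)$ is the infimum of all $e$ for which some sound procedure returns a disc inside $\{|z-\lambda_i|\le e\}$ with probability at least $0.9$ on the given system.

The impossibility results therefore apply even to procedures tailored to the true system. The estimators that attain them use only $M$, $\sigma$ and $\varepsilon$.

**Extension to Repeated Runs.** For $N$ runs from $x_0$, each with input energy at most one, all results hold with $\sigma/\sqrt N$ in place of $\sigma$. The estimators average the runs, and the divergences in the impossibility proofs add up.

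## 3 Theoretical Analysis

We first reduce the statistical problem to the singular values of a Krylov operator. We then compute these from the spectrum, treat individual modes, and finally remove diagonalizability for one channel.

**The Visible Subspace under Noise.** Let $s_1\ge\dots\ge s_n$ be the singular values of
$$\mathcal K=[S,\ AS,\ A^2S,\ \dots].$$
The range of $\mathcal K$ is the visible subspace of [1].

**Proposition 3.1 (Statistical reduction).** Under Assumption 2.1:

1. If $s_k\le M^{-7}\sigma$, then $k^\star(\sigma)<k$.
2. If $s_k\ge M^7\sigma$, then $k^\star(\sigma)\ge k$. One impulse per input, followed by truncated least squares, achieves this.

**Resolvable Sets of Modes.** Define
$$\rho_{ij}=\left|\frac{\lambda_i-\lambda_j}{1-\bar\lambda_j\lambda_i}\right|,\qquad 
\delta_i(I)=\Big(\prod_{j\in I\setminus\{i\}}\rho_{ij}\Big)^{1/r}\quad\text{for } I\subseteq[n].$$

**Definition 3.2 (Resolvable set).** A set $I$ is *$\delta$-resolvable* if $\delta_i(I)\ge\delta$ for all $i\in I$. Let $k_\Lambda(\delta)$ be the largest size of such a set, and put
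$$D_k=\max_{|I|=k}\ \min_{i\in I}\ \delta_i(I).$$

Equivalently, the Carleson interpolation constant of $\{\lambda_i\}_{i\in I}$ is at least $\delta^r$. Subsets of resolvable sets are resolvable, so $k\le k_\Lambda(\delta)$ exactly when $D_k\ge\delta$.

**Theorem 3.3 (Resolution law).** Suppose Assumptions 2.1 and 2.2 hold.

1. For every choice of channels, $s_k\lesssim D_k$ for all $k$.
2. For generic channels, $s_k\asymp D_k$ for all $k$.

Consequently, there is an absolute constant $C$ such that, for generic channels,
$$\boxed{\,k_\Lambda(M^C\sigma)\ \le\ k^\star(\sigma)\ \le\ k_\Lambda(M^{-C}\sigma).\,}$$
The upper bound holds for every choice of channels.

The constant $C$ does not depend on $r$ or $k$, while $D_k$ can be exponentially small in $n$. Up to the polynomial slack, noise and channels enter only through $\sigma^r$. Doubling the number of channels is thus worth as much as squaring the noise level, and random channels are as good as channels designed with knowledge of $A$.

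For families with polynomial conditioning and generic channels, the whole system is learnable at a polynomial signal-to-noise ratio if and only if
$$\max_i\sum_{j\ne i}\log(1/\rho_{ij})=O(r\log n).$$

**The Error of Each Mode.** The same sets determine which eigenvalues can be trusted. Put
$$E_i(\sigma)=\max\Big\{\frac{\sigma}{\delta_i(I)}:\ I\text{ is $\sigma$-resolvable and } i\in I\Big\}\in[\sigma,1].$$

**Theorem 3.4 (Mode errors).** Under Assumptions 2.1 and 2.2, for generic channels and all $i$,
$$M^{-Cr}E_i(\sigma)\le e_i^\star(\sigma)\le M^CE_i(\sigma).$$

The noise in a mode is therefore amplified by the worst *resolvable* set containing it. This amplification can be exponentially smaller than the one computed from the whole spectrum.

**What a PBH Margin Guarantees.** Without Assumption 2.2, the spectrum of $A$ is not enough. If $A$ is $g$ times the nilpotent shift and $S=e_1$, then $s_k=g^{k-1}$, although all eigenvalues are zero. For one channel, a margin of the Popov–Belevitch–Hautus (PBH) type considered in [1] restores the law, provided the spectrum is computed after a tiny random feedback.

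**Theorem 3.5 (Arbitrary modes, one channel).** Let $S=b$ be a single column. Suppose Assumption 2.1 holds and
$$\inf_{z\in\mathbb C}s_{\min}[zI-A,\ b]\ge1/M.$$
Let $F\in\mathbb C^{1\times n}$ have independent centered complex Gaussian entries of variance $M^{-10}$. With probability at least $1-1/M$, we have $s_k\asymp D_k$ for all $k$, where $D_k$ is computed from the eigenvalues of $A+bF$. The boxed bounds then hold for the original system with this spectrum.

## 4 Random Systems

We evaluate the law on the dense version of the Ginibre ensemble used in [1]. Fix $0<g<1$ and let $A=gG$, where $G$ and $S$ have independent $\mathcal N(0,1/n)$ entries and $r\le n$. Define
$$\psi(\kappa)=\int_0^\kappa\log\frac1{g\sqrt{1-s}}\,ds
=\kappa\log\frac1g+\frac{\kappa+(1-\kappa)\log(1-\kappa)}2 .$$

**Theorem 4.1 (Gaussian systems).** Let $L=\log(1/\sigma)$, and suppose $L/\log n\to\infty$ and $rL/n\to\alpha<\infty$. Let $\varepsilon$ be a sufficiently small constant depending on $g$, and let $M$ be a sufficiently large fixed power of $n$. The following hold in probability.

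1. If $\alpha=0$, then $k^\star=(1+o(1))\,rL/\log(1/g)$.
2. If $0<\alpha\le\psi(1)$, then $k^\star/n\to\kappa:=\psi^{-1}(\alpha)$.
3. If $\alpha>\psi(1)=\log(1/g)+1/2$, then $k^\star=n$.
4. If $r$ is bounded and $0<\alpha<\psi(1)$, then, uniformly in $i$,
$$\frac rn\log\frac1{e_i^\star}=\int_0^\kappa\log_+\frac{|\lambda_i|}{g\sqrt{1-s}}\,ds+o(1).$$

For fixed $r$, full recovery thus has the threshold $\sigma^{-2}=(e/g^2)^{(1+o(1))n/r}$. Below it, the spectrum is learned from the outside in. Eigenvalues a fixed distance outside the circle of radius $g\sqrt{1-\kappa}$ are determined with exponential accuracy, and those inside are not.

## 5 Related Work

Noise-free identifiability from one trajectory is studied in [1–4]. With process noise in every direction, least squares attains polynomial rates [5]. Tsiamis and Pappas [6] construct under-excited systems that need exponentially many samples. Bakshi et al. [7] tie polynomial learnability to the conditioning of controllability and observability matrices, and Sun, Li and Mo [8] prove superpolynomial ill-conditioning when inputs and outputs are few. Proposition 3.1 is a partial-identification version of this principle. Its estimator is dynamic mode decomposition [16], and our eigenvalue certificates follow the residual approach of [17].

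The closest estimates of $s_k$ are those of Antoulas, Sorensen and Zhou [9], Beckermann and Townsend [10], and Olshevsky [11]. The one-channel case of Theorem 3.3 is close to the Cauchy-matrix factorization in [9]. For several channels, displacement-rank bounds repeat the one-channel upper bound $r$ times. On the Ginibre spectrum this gives the decay exponent $n\psi(1/r)$ for $s_n$, whereas the true exponent is the larger $n\psi(1)/r$. Constrained equilibrium problems related to Theorem 4.1 describe Lanczos and ADI convergence [12, 13].

We use several established tools: Carleson's condition and Mills' splitting argument [14], Blaschke–Potapov products as applied to controllability in [15], maximal-volume selection [22], and the pseudospectral area argument of [19]. To our knowledge, the two-sided law for any number of channels, the formula for mode errors, and the feedback version are new.

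## 6 Discussion

Under noise, the visible subspace overstates what an experiment reveals. The actual limit is set by how many eigenvalues can be resolved together, and adaptivity changes the tolerable noise by at most a polynomial factor. For Gaussian systems far from full recovery, the learnable dimension grows linearly with the number of channels but only logarithmically with the number of runs.

The results assume stability and no process noise. Because of the polynomial slack, they do not determine the leading constant when $\log(1/\sigma)=O(\log n)$. The bounds in Theorem 3.4 match polynomially only for bounded $r$, and a multichannel analogue of Theorem 3.5 remains open.

## A Proofs

### A.1 Proof of Proposition 3.1: Statistical reduction

Assumption 2.1 gives $\|A\|\le M$ and $1-|\lambda_i|\ge1/R$. Some $t_0\le2R$ has $\|A^{t_0}\|\le1/2$, so $\|A^t\|\le R\,2^{-\lfloor t/(2R)\rfloor}$. With $\tau=M^4$, it follows that
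$$\sum_{t\ge\tau-1}\|A^t\|\le\sigma M^{-5}.\tag{1}$$

**Lemma A.1 (Indistinguishability).** Let $\Delta$ be real, with $\|\Delta\|\le1/(2R)$ and $\|\Delta\mathcal K\|\le\sigma M^{-7}$. For every procedure, the output laws under $(A,S)$ and $(A+\Delta,S)$ are within $1/2$ in total variation.

*Proof.* Fix an admissible input sequence, and let $x$ and $x'$ be the two trajectories. Treating $x_0$ as an impulse, $x$ is the convolution of $(A^tS)_t$ with a sequence of $\ell^2$ norm at most $\sqrt2$. By (1),
$$\sum_t\|\Delta A^tS\|\le\tau\|\Delta\mathcal K\|+\sigma M^{-4}\le2\sigma M^{-3}.$$
Young's inequality gives $\|\Delta x\|_{\ell^2}\le3\sigma M^{-3}$.

The difference $e=x'-x$ satisfies $e_0=0$ and $e_{t+1}=Ae_t+\Delta e_t+\Delta x_t$. Over the finite horizon, therefore, $\|e\|_{\ell^2}\le\frac12\|e\|_{\ell^2}+R\|\Delta x\|_{\ell^2}$. Hence $\|e\|_{\ell^2}\le\sigma$.

Given the past observations and the procedure's randomness, the inputs agree under both systems. By the chain rule, the Kullback–Leibler divergence of the data is $\mathbb E\|e\|_{\ell^2}^2/(2\sigma^2)\le1/2$. Pinsker's inequality finishes the proof. ∎

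*Part 1.* Let $\Pi$ project onto the left singular vectors $k,\dots,n$ of $\mathcal K$. Lemma A.1 applies to $\Delta=3\varepsilon\Pi$. Every subspace of dimension at least $k$ contains a unit vector $v$ with $\|\Delta v\|=3\varepsilon$. So no output of that dimension is accurate for both $A$ and $A+\Delta$.

If $k^\star\ge k$, some sound procedure returns such an output, accurate for $A$, with probability at least $0.8$ under $A$. It does so with probability at least $0.3$ under $A+\Delta$, contradicting soundness.

*Part 2.* Apply $u_{a\tau-1}=e_a/\sqrt r$ for $1\le a\le m$, and zero input otherwise. Let $X$ have columns $x_{a\tau+t}$ for $0\le a<r$ and $0\le t\le\tau-2$. Let $Y$ contain their observations, and let $Y_+$ contain the observations one step later.

By (1), $X$ is a truncation of $\mathcal K$ with columns permuted and scaled by factors in $[r^{-1/2},1]$, up to an error of norm at most $\sigma M^{-3}$. The omitted part of $\mathcal K$ has norm at most $\sigma M^{-4}$. Thus there is a linear map $f\mapsto c_f$ with $\|c_f\|\le\sqrt r\|f\|$ and $\|Xc_f-\mathcal Kf\|\le\sigma\|f\|$.

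By Markov's inequality, $\sum_t\|w_t\|^2\le10nr\tau\le M^7$ with probability at least $0.9$. On this event, with $\eta=\sigma M^5$,
$$\|Y_+-AY\|\le\eta,\qquad \|Yc_f-\mathcal Kf\|\le\eta\|f\|.\tag{2}$$
The first inequality needs only $\|A\|\le2M$.

Return $\hat A=Y_+Y^\dagger$, and let $\hat V$ be spanned by the left singular vectors of $Y$ with singular value at least $\eta/\varepsilon$. For $v\in\hat V$,
$$\|(\hat A-A)v\|=\|(Y_+-AY)Y^\dagger v\|\le\varepsilon\|v\|,$$
so the procedure is sound. By (2), $s_k\le\sqrt r\,s_k(Y)+\eta$. Hence $s_k\ge M^7\sigma$ implies $s_k(Y)\ge M\eta\ge\eta/\varepsilon$. ∎

### A.2 Interpolation lemmas

Let $\bar\imath$ be the index of $\bar\lambda_i$, and choose the eigenvectors so that $v_{\bar\imath}=\bar v_i$. Let $b_j$ be row $j$ of $W^{-1}S$, so $\|b_j\|\le M^2$. Identify a sequence $(f_t)$ with $f(z)=\sum_t f_tz^t$ in the Hardy space $H^2=H^2(\mathbb C^r)$. Row $j$ of $W^{-1}\mathcal K$ is then the functional
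$$\ell_j(f)=b_jf(\lambda_j).$$
The singular values of $W^{-1}\mathcal K$ and $\mathcal K$ agree within a factor $M$.

Let $d_i(J)$ be the distance from $\ell_i$ to the span of $\{\ell_j:j\in J\setminus\{i\}\}$. Equivalently, it is the norm of $\ell_i$ on their common kernel. Let $\operatorname{vol}(J)$ be the square root of the Gram determinant of $(\ell_j)_{j\in J}$. Adding an element $i$ to $J$ multiplies the volume by $d_i(J)$. Finally, put
$$\phi_j(z)=\frac{z-\lambda_j}{1-\bar\lambda_jz},\qquad\beta_J(z)=\prod_{j\in J}|\phi_j(z)|,$$
and note that $\rho_{ij}\ge1/(2M)$ for $i\ne j$.

**Lemma A.2 (Matrix Blaschke products).** Suppose $b_j\ne0$ for $j\in J$. The common kernel of $(\ell_j)_{j\in J}$ is $\Theta_JH^2$, where $\Theta_J$ is a rational $r\times r$ function that is analytic on the closed unit disc, is unitary on its boundary, and satisfies $|\det\Theta_J|=\beta_J$. For $i\notin J$ and $Q\subseteq J$,
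$$d_i(J)=\frac{\|b_i\Theta_J(\lambda_i)\|}{\sqrt{1-|\lambda_i|^2}},\tag{3}$$
$$\beta_Q(\lambda_i)\,\|\Theta_J(\lambda_i)^{-1}\|\lesssim1+\max_{j\in J}\frac{\beta_Q(\lambda_j)}{d_j(J)}.\tag{4}$$

*Proof.* Start with $\Theta_\emptyset=I_r$. To add $j$ to $J$, set $a=b_j\Theta_J(\lambda_j)\ne0$ and $\pi=a^*a/\|a\|^2$. Then $\ell_j(\Theta_Jf)=0$ exactly when $\pi f(\lambda_j)=0$. We may therefore take
$$\Theta_{J\cup\{j\}}=\Theta_J\,(I_r-\pi+\phi_j\pi),$$
which has the stated properties. Multiplication by $\Theta_J$ is an isometry, and evaluation at $\lambda$ has norm $(1-|\lambda|^2)^{-1/2}$. This gives (3).

If $\mathcal N$ is the common kernel, the columns of $\Theta_J$ form an orthonormal basis of $\mathcal N\ominus z\mathcal N$. So the order of construction changes $\Theta_J$ only by a constant unitary right factor. Adding $j$ last shows that $\Theta_J^{-1}$ has a simple pole at $\lambda_j$, with residue of norm
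$$(1-|\lambda_j|^2)\frac{\|b_j\|}{\|b_j\Theta_{J\setminus\{j\}}(\lambda_j)\|}\le\frac{M^2}{d_j(J)}.$$
Apply the residue theorem on the unit circle to $(z-\lambda_i)^{-1}\Theta_J(z)^{-1}\prod_{j\in Q}\phi_j(z)$. The contour term has norm at most $M$, and $|\lambda_i-\lambda_j|^{-1}\le M$. This gives (4). ∎

The next two lemmas compare the extreme singular values of $\Theta_J$ with their geometric mean $\beta_J^{1/r}$, which does not depend on the channels.

**Lemma A.3 (Independence forces resolvability).** If $0<s\le1$ and $d_j(J)\ge s$ for all $j\in J$, then $\delta_i(J)\gtrsim s$ for every $i\in[n]$.

*Proof.* Put $J'=J\setminus\{i\}$. Removing an element cannot decrease the distances $d_j$. By (4) with $Q=\emptyset$,
$$\delta_i(J)=|\det\Theta_{J'}(\lambda_i)|^{1/r}\ge\|\Theta_{J'}(\lambda_i)^{-1}\|^{-1}\gtrsim s.\qquad∎$$

**Lemma A.4 (Generic channels).** Fix $i$, and let $J\subseteq[n]\setminus\{i,\bar\imath\}$ depend only on $(b_j)_{j\notin\{i,\bar\imath\}}$. If the channels are generic, then with probability at least $1-M^{-4}$ there is a unit $f\in H^2$ with
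$$|\ell_i(f)|\gtrsim\delta_i(J),\qquad \ell_j(f)=0\quad\text{for } j\in(J\cup\{\bar\imath\})\setminus\{i\}.$$
In particular, for each fixed $I$, we have $d_i(I)\gtrsim\delta_i(I)$ with that probability.

*Proof.* Almost surely all $b_j$ are nonzero. Let $p=\operatorname{Re}v_i/\|\operatorname{Re}v_i\|$. The vector $W^{-1}p$ is supported on $\{i,\bar\imath\}$, and its $i$th entry is at least $1/2$. Condition on $(I_n-pp^\top)S$. This fixes $J$ and $\Theta_J$, while $p^\top S$ remains Gaussian with covariance $\gamma^2I_r$.

Choose a unit $v$ such that $\xi=\Theta_J(\lambda_i)v$ satisfies
$$\|\xi\|\ge|\det\Theta_J(\lambda_i)|^{1/r}=\delta_i(J).$$
The real or the imaginary part of $b_i\xi$ is Gaussian with standard deviation at least $\|\xi\|/(3M)$. Hence $|b_i\xi|\ge M^{-6}\|\xi\|$ except with probability at most $M^{-4}$.

Take $f=\Theta_Jv$ if $\bar\imath=i$, and $f=\phi_{\bar\imath}\Theta_Jv$ otherwise. The extra factor has modulus at least $1/(2M)$ at $\lambda_i$. For the last claim, use $J=I\setminus\{i,\bar\imath\}$ and $\delta_i(J)\ge\delta_i(I)$. ∎

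**Lemma A.5 (Reverse bound).** If $d_j(I)\gtrsim\delta_j(I)$ for all $j\in I$, then $d_i(I)\le M^{Cr}\delta_i(I)$ for all $i\in I$.

*Proof.* Put $J=I\setminus\{i\}$, and choose $Q\subseteq J$ to maximize
$$\prod_{\{j,l\}\subseteq Q,\ j\ne l}\rho_{jl}\Big/\prod_{j\in Q}\delta_j(I).$$
Adding or removing one element shows that
$$\beta_Q(\lambda_j)\le\delta_j(I)\quad(j\in J),\qquad\beta_{Q\setminus\{j\}}(\lambda_j)\ge\delta_j(I)\quad(j\in Q).$$
The first inequality, together with (4) and $d_j(J)\ge d_j(I)$, gives $s_{\min}(\Theta_J(\lambda_i))\gtrsim\beta_Q(\lambda_i)$.

Remove from the unit disc the discs of radius $M^{-3}$ around $\lambda_j$, $j\in Q$. On the remaining domain, $\log(\beta_J^{1/r}/\beta_Q)$ is subharmonic, and it vanishes on the unit circle. On the small disc around $\lambda_j$, each $\log|\phi_l|$ with $l\ne j$ is $4M$-Lipschitz, so the sum of these terms varies by $O(1)$. On its boundary $|\phi_j|\ge M^{-3}/2$, and therefore
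$$\frac{\beta_J^{1/r}}{\beta_Q}\lesssim\frac{\delta_j(J)}{\beta_{Q\setminus\{j\}}(\lambda_j)}\le\frac{\delta_j(J)}{\delta_j(I)}\le2M.$$
The maximum principle at $\lambda_i$ gives $\beta_Q(\lambda_i)\gtrsim\delta_i(I)$.

Thus all $r$ singular values of $\Theta_J(\lambda_i)$ are $\gtrsim\delta_i(I)$. Their product is $\delta_i(I)^r$, so the largest is at most $M^{Cr}\delta_i(I)$. Now apply (3). ∎

### A.3 Proof of Theorem 3.3: Resolution law

*Part 1.* Assume $s_k>0$, and choose $I$ of size $k$ with maximal volume. Fix $i\in I$. Exchanging $i$ for another index cannot increase the volume. Hence every $\ell_j$ is within $d_i(I)$ of the $(k-1)$-dimensional span of $(\ell_l)_{l\in I\setminus\{i\}}$. It follows that $s_k\le M\sqrt n\,d_i(I)$ for all $i\in I$. Since $s_k\le M^2$, Lemma A.3 applies with $s=s_k/M^2$ and gives $D_k\gtrsim s_k$.

*Part 2.* For each $k$, fix a set $I$ attaining $D_k$. Lemma A.4 gives $d_i(I)\gtrsim D_k$ for all $k$ and all $i\in I$, except with probability at most $n^2M^{-4}$. For any coefficients $c_i$,
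$$\Big\|\sum_{i\in I}c_i\ell_i\Big\|\ge\max_{i\in I}|c_i|\,d_i(I)\gtrsim D_k\|c\|.$$
Thus $s_k\gtrsim D_k$. The bounds on $k^\star$ follow from Proposition 3.1. ∎

### A.4 Proof of Theorem 3.4: Mode errors

We use Lemma A.4 at most $n^2+n$ times, so the total failure probability is at most $1/M$. Write $E_i=E_i(\sigma)$.

*Upper bound.* The disc $\{|z|\le2M\}$ is always sound. We may therefore assume $\sigma\le E_i\le M^{-C_1}$ for a large constant $C_1$.

Set $s=M^{C_0}\sigma$, where $C_0<C_1$. Choose $J\subseteq[n]\setminus\{i,\bar\imath\}$ to maximize $\operatorname{vol}(J)/s^{|J|}$, breaking ties by a fixed rule. Then
$$d_j(J)\ge s\quad(j\in J),\qquad d_j(J)\le s\quad(j\notin J\cup\{i,\bar\imath\}).$$
By Lemma A.3 and $\rho_{ij}\ge1/(2M)$, the set $J\cup\{i\}$ is $\sigma$-resolvable if $C_0$ is large enough. Hence $\sigma/\delta_i(J)\le E_i$.

The unit function from Lemma A.4 satisfies $|\ell_j(f)|\le s$ for all $j\ne i$. After rescaling it so that $\ell_i(f)=1$, we obtain
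$$\|\mathcal Kf-v_i\|+\sigma\|f\|\lesssim E_i.\tag{5}$$

Run the experiment of Section A.1, and define
$$\hat e(z)=M^2\inf_{c:\,Yc\ne0}\frac{\|(Y_+-zY)c\|+\eta\|c\|}{\|Yc\|},$$
where $c$ ranges over complex vectors. The first inequality in (2) and the Bauer–Fike theorem show that every disc with center $z$ and radius $\hat e(z)$ contains an eigenvalue. This holds for every system in Definition 2.4, so any choice among these discs is sound.

By (2) and (5), $\|Yc_f-v_i\|+\eta\|c_f\|\lesssim E_i$. In particular, $\|Yc_f\|\ge1/2$. The identity
$$(Y_+-\lambda_iY)c_f=(Y_+-AY)c_f+(A-\lambda_iI)(Yc_f-v_i)$$
then gives $\hat e(\lambda_i)\lesssim E_i$.

Cover the unit disc by cells of diameter $1/(3M)$, and minimize $\hat e$ within a factor two in each cell. The disc obtained from the cell containing $\lambda_i$ has radius $\lesssim E_i$. It can contain no other eigenvalue, so it contains $\lambda_i$. Thus $e_i^\star\lesssim E_i$.

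*Lower bound.* Let $I$ attain $E_i$. Lemmas A.4 and A.5 give $d_j(I)\gtrsim\delta_j(I)\ge\sigma$ for $j\in I$, and $d_i(I)\le M^{Cr}\delta_i(I)$.

Let $\theta=M^{-C_2}$ for a large constant $C_2$. By the definition of $d_i(I)$, there is $c\in\mathbb C^n$, supported on $I$, with
$$c_i=\frac{\theta\sigma}{d_i(I)},\qquad\Big\|\sum_jc_j\ell_j\Big\|=\theta\sigma.$$
For $j\in I$ we have $|c_j|\le\theta\sigma/d_j(I)\lesssim\theta$. The real matrix $\Delta=\operatorname{Re}(v_ic^\top W^{-1})$ therefore satisfies
$$\|\Delta\|\lesssim\theta,\qquad\|\Delta\mathcal K\|\le\theta\sigma,\qquad\operatorname{tr}\Delta=c_i.$$

For large $C_2$, Lemma A.1 applies and $\|W^{-1}\Delta W\|\le M^{-5}$. Since the eigenvalue gaps are at least $1/M$, each eigenvalue moves by at most $M^{-5}$, and the eigenbasis changes by a factor of condition number at most $3$. As $3\sqrt nM\le M^2$, the perturbed system belongs to the class in Definition 2.4.

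The range of $\Delta$ lies in the invariant subspace $\operatorname{span}(v_i,\bar v_i)$, so only $\lambda_i$ and $\bar\lambda_i$ move. By the trace identity, their common real part moves by at least $c_i/2$. Hence $A+\Delta$ has no eigenvalue within $c_i/3$ of $\lambda_i$.

Suppose a procedure returns a disc in that neighborhood with probability at least $0.9$ under $A$. Then it does so with probability at least $0.4$ under $A+\Delta$, and is not sound. Thus $e_i^\star\ge c_i/3\ge M^{-Cr}E_i$. ∎

### A.5 Proof of Theorem 3.5: Arbitrary modes

Put $A_F=A+bF$. We work on the event $\mathcal G=\{\|F\|\le M^{-3}\}$, which fails with probability at most $M^{-3}$. On it, $\|bF\|\le M^{-2}$. So $(A_F,b)$ has PBH margin at least $1/(2M)$. Also $s_{\min}(zI-A_F)\ge1/(2R)$ for $|z|\ge1$, so the eigenvalues of $A_F$ have modulus at most $1-1/(2R)$.

*Feedback preserves the singular values.* Let $H(z)=(I-zA)^{-1}b$. Then
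$$(I-zA_F)^{-1}b=\frac{H(z)}{1-zFH(z)},$$
and $|zFH(z)|\le1/2$ on the unit circle. By Parseval's identity, the Krylov singular values of the two systems agree within a factor two.

*Feedback conditions the eigenvectors.* Fix $z$, and let $(p,a)$ be a unit vector spanning the kernel of $T=[zI-A,\ -b]$. We have $(zI-A_F)v=T(v,Fv)$. The sine of the angle between $(p,a)$ and the hyperplane $\{(v,Fv)\}$ is $|Fp-a|/\sqrt{1+\|F\|^2}$. Therefore
$$s_{\min}(zI-A_F)\ge|Fp-a|/(2M).$$
If $\|p\|\le1/2$, then $|Fp-a|\ge1/2$ on $\mathcal G$. Otherwise $Fp$ is a complex Gaussian of variance at least $M^{-10}/4$. In both cases, for $t<1/(4M)$,
$$\Pr\big(\mathcal G,\ s_{\min}(zI-A_F)\le t\big)\lesssim t^2.\tag{6}$$

By pole placement, $A_F$ almost surely has simple spectrum. Let $W$ now be its matrix of unit eigenvectors. Expanding the resolvent at its poles gives, as in [19],
$$\lim_{t\to0}\frac{\operatorname{area}\{|z|\le1:\ s_{\min}(zI-A_F)\le t\}}{\pi t^2}=\|W^{-1}\|_{\mathrm{Frob}}^2 .$$
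Integrate (6) over the unit disc and apply Fatou's lemma and Markov's inequality. This gives $\|W^{-1}\|\lesssim1$, outside a further event of probability at most $M^{-2}$.

*The margin separates the modes.* Interlacing shows that the second smallest singular value of $\lambda_iI-A_F$ is at least $1/(2M)$. It is also at most $\|W\|\|W^{-1}\|\min_{j\ne i}|\lambda_i-\lambda_j|$. So the gaps are $\gtrsim1$. Testing the margin on row $i$ of $W^{-1}$, whose norm is at least one, gives $|b_i|\ge1/(2M)$.

Since $r=1$, equation (3) now gives $d_i(I)\asymp\delta_i(I)$ for all $i$ and $I$. This replaces Lemma A.4, the only step in Section A.3 that uses realness or randomness. That argument, with $M$ replaced by a fixed power of $M$, yields $s_k\asymp D_k$. Proposition 3.1, applied to the original system, completes the proof. ∎

### A.6 Proof of Theorem 4.1: Gaussian systems

Let $\mu$ be the uniform probability measure on $\{|z|\le g\}$. The following facts hold with probability $1-o(1)$.

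- Assumption 2.2 holds with $M=n^{O(1)}$ [18].
- For each fixed $t$, $\|G^t\|\le t+1+o(1)$ [20]. Hence $R=O_g(1)$ and $\max_i|\lambda_i|\le g+o(1)$.
- For some $c>0$, the empirical spectral measure and $\mu$ differ by at most $n^{-c}$, uniformly over discs [21].

We may treat the spectra as a deterministic sequence with these properties. By Theorem 3.3, it suffices for parts 1–3 to evaluate $k_\Lambda(e^{-t/r})$ for $t=(1+o(1))rL$. A set $I$ is $e^{-t/r}$-resolvable exactly when
$$U_i(I):=\sum_{j\in I\setminus\{i\}}\log(1/\rho_{ij})\le t\quad\text{for all } i\in I.\tag{7}$$

*Upper bounds.* Suppose $I$ satisfies (7). Remove an element of smallest modulus to obtain $J$, so that $|\lambda_j|\ge1/(2M)$ on $J$. The residues of $1/\prod_{j\in J}\phi_j$ have modulus at most $e^t$. Cauchy's formula at zero gives
$$\sum_{j\in J}\log(1/|\lambda_j|)\le\log(1+2Mne^t)=t+O(\log n).$$
The left side is at least $|J|(\log(1/g)-o(1))$. By the circular law, it is also at least $n\psi(|J|/n)-o(n)$. These give the upper bounds in parts 1 and 2. The first also gives $k^\star=O(r\log n)$ when $L=O(\log n)$, as claimed in the introduction.

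*Convergence of potentials.* Define
$$U^\nu(z)=\int\log\left|\frac{1-\bar\zeta z}{z-\zeta}\right|d\nu(\zeta).$$
Suppose the measures with mass $1/n$ at each $\lambda_j$, $j\in I_n$, converge weakly to $\nu$. Then $\nu\le\mu$, so $U^\nu$ is continuous. We claim that
$$\max_{i\in[n]}|U_i(I_n)/n-U^\nu(\lambda_i)|\to0.\tag{8}$$
For the kernel truncated at height $K$, this follows from weak convergence. The discarded part of $U_i(I_n)/n$ is at most
$$\int_K^{\log(2M)}\big(4g^{-2}e^{-2s}+n^{-c}\big)\,ds=O(e^{-2K})+o(1).$$
The discarded part of $U^\nu$ is also $O(e^{-2K})$. Letting $K\to\infty$ proves (8).

*Lower bounds.* Let $I(\kappa')$ index the $\lfloor\kappa'n\rfloor$ eigenvalues of largest modulus. Its limiting measure $\nu_{\kappa'}$ is $\mu$ restricted to $|z|\ge g\sqrt{1-\kappa'}$. Averaging over circles gives
$$U^{\nu_{\kappa'}}(z)=\int_0^{\kappa'}\log\frac1{\max\{|z|,\,g\sqrt{1-s}\}}\,ds\le\psi(\kappa').\tag{9}$$
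By (8), $I(\kappa')$ eventually satisfies (7) whenever $\psi(\kappa')<\alpha$. This completes parts 2 and 3.

For $\alpha=0$, fix $\kappa'>0$. Then $U_i(I(\kappa'))\le t_0$ for some $t_0=n(\psi(\kappa')+o(1))$. Partition $I(\kappa')$ into $q=\lceil t_0/t\rceil$ classes so as to minimize the sum of $\log(1/\rho_{ij})$ over pairs in the same class. Moving one element cannot lower this sum. Hence each element receives weight at most $t_0/q\le t$ from its own class, and every class satisfies (7). The largest class has at least $(1-o(1))\,t\kappa'/\psi(\kappa')$ elements. Letting $\kappa'\downarrow0$ completes part 1.

*Mode errors.* By Theorem 3.4,
$$\frac rn\log\frac1{e_i^\star}=\alpha-\frac1n\max_I U_i(I)+o(1),$$
where $I$ ranges over the $\sigma$-resolvable sets containing $i$. Taking $I(\kappa')\cup\{i\}$ and letting $\kappa'\uparrow\kappa$ shows that this maximum, divided by $n$, is at least $U^{\nu_\kappa}(\lambda_i)-o(1)$.

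Conversely, let $\nu$ be a subsequential limit for any sequence of $\sigma$-resolvable sets. By (8), $U^\nu\le\alpha$ on its support, and hence on the whole unit disc by the maximum principle. So $U^\nu-U^{\nu_\kappa}\le0$ on $|z|\le g\sqrt{1-\kappa}$, where $U^{\nu_\kappa}=\alpha$. On the surrounding annulus we have $\nu\le\mu=\nu_\kappa$, so the difference is subharmonic there. It vanishes on the unit circle. Therefore $U^\nu\le U^{\nu_\kappa}$ throughout the disc.

By compactness and (8), the normalized maximum is $U^{\nu_\kappa}(\lambda_i)+o(1)$, uniformly in $i$. Substituting (9) and $\alpha=\psi(\kappa)$ proves part 4. ∎
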